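# Contextual Strongly Convex Simulation Optimization: The Price of Binding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual strongly convex simulation optimization when the optimal decision may lie on the boundary of the feasible region. With interior optima, the "optimize then predict" approach exploits the smoothness of the optimal-solution function, and the decision dimension $q$ enters its budget only through the noise variance $\sigma^2$. We ask whether any method keeps this advantage when constraints bind. For $d$ covariates and an objective with $m+1$ bounded derivatives, the worst-case budget for an average optimality gap $\varepsilon^2$ has exact order
$$(1+\sigma^2/\varepsilon^2)\min_{1\le j\le m}q^{(j-1)/2}\varepsilon^{-d/j}.$$
Thus the smooth rate survives although the optimal-solution function is only Lipschitz, but every additional derivative used costs a factor $\sqrt q$. If infeasible decisions may also be simulated, we determine the budget up to logarithms. In the noisy case the additional power of $q$ then disappears exactly when $(m-1)(d-2)\le2$. Up to logarithms, both lower bounds already hold for box constraints with a polylogarithmic condition number.

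## 1. Introduction

Inventory and service systems are often controlled by rules that are learned from simulation in advance and applied once the operating conditions are known. The underlying problem is
$$\min_{\theta\in\Theta}f(\theta;x):=\mathbb E[F(\theta;x)],\tag{1}$$
where $\theta\in\mathbb R^q$ is the decision, $x\in\mathbb R^d$ is the covariate, and $f$ is strongly convex in $\theta$. The region $\Theta$ represents capacities, budgets and nonnegativity. In a system with many products, some of these constraints usually bind.

There are two main lines of work. Predict-then-optimize (PTO) methods fit a surrogate of $f$ and minimize it online. For example, Fan et al. (2026) use noisy function values, without convexity, and obtain a convergence exponent that deteriorates with $q+d$.

Optimize-then-predict (OTP) methods solve (1) at selected covariates and smooth the solutions. Lin, Luo and Hong (2025), whose framework motivates this paper, analyze OTP with inexact solutions. They identify two advantages: the optimal-solution function $\theta_*$ inherits the smoothness of $f$, and the optimality gap grows only linearly in $q$. Their analysis assumes that $\theta_*(x)$ is interior for every $x$.

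Work on solution paths has a similar limitation. Discretization bounds such as those of Ndiaye et al. (2019) do not improve with higher-order smoothness, while the faster rates of Dong, Grigas and Gupta (2025) concern smooth unconstrained paths. Constrained paths can have exponentially many pieces (Gärtner, Jaggi and Maria 2012). Regression theory shows that smooth functions can be learned at fast rates on rough low-dimensional sets, with constants depending on the ambient dimension (Nakada and Imaizumi 2020, Jiao et al. 2023). In (1), however, the relevant set is the unknown graph of $\theta_*$, and an algorithm may experiment adaptively away from it.

This leaves two questions. (1) *When constraints bind, can any method exploit smoothness without paying for the decision dimension?* (2) *Does it help to simulate decisions that could never be implemented?* To our knowledge, neither has been studied. We make three contributions.

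First, we determine the optimal budget when only feasible decisions can be simulated. The bounds match up to constants, uniformly in the dimension, the accuracy and the noise level, including exact gradients. The lower bound covers all adaptive randomized algorithms.

Second, we determine the budget up to logarithms when infeasible decisions can be simulated. Such experiments save a power of $q$ when gradients are noisy, and at most a constant when they are exact.

Third, we show that boxes are nearly the hardest feasible regions.

Section 2 presents the model and the algorithm. Section 3 states the basic lower bound, Section 4 derives the optimal budgets, and Section 5 concludes. Appendices A–D contain the remaining proofs.

We write $\|\cdot\|$ for the Euclidean norm and the induced norm of a multilinear map, and $\|\cdot\|_2$ for the $L_2$ norm over covariates. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $m$ and the strong convexity modulus $\mu$. They never depend on $q$, $\sigma$, $\varepsilon$ or $\Theta$. In all upper bounds they are polynomial in $1/\mu$.

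## 2. The "Predict then Project" Algorithmic Framework

We first identify what remains of the regularity of $\theta_*$ without interiority. We then describe an algorithm that needs only this regularity.

### 2.1. The Optimal-Solution Function

Let $\mathcal X=[0,1]^d$, let $\mathbb B$ be the closed unit ball of $\mathbb R^q$, and let $g=\nabla_\theta f$.

**Assumption 1.** The known set $\Theta\subset\mathbb B$ is nonempty, compact and convex. For an integer $m\ge1$, $f\in C^{m+1}(\mathbb B\times\mathcal X)$, and its joint derivatives satisfy $\|D^kf\|\le2$ for $1\le k\le m+1$. Each $f(\cdot;x)$ is $\mu$-strongly convex, with $0<\mu\le1/2$.

**Assumption 2.** A simulation run at $(\theta,x)$ returns a vector $Y$. Given the past, $Y$ has mean $g(\theta,x)$ and $\mathbb E\|Y-g(\theta,x)\|^2\le\sigma^2$.

The constant 2 is a normalization. Noise of unit variance in each coordinate corresponds to $\sigma^2=q$.

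**Proposition 1.** *(a) Under Assumption 1, $\theta_*$ is $(2/\mu)$-Lipschitz.*

*(b) There is $a=a(d,m)>0$ and, for each $p$, a fixed objective on $\mathbb R^{p+2d+1}\times\mathcal X$ with the following property. For every $a$-Lipschitz $u:\mathcal X\to\mathbb R^p$ with $\|u\|\le a$, there is a region $\Theta$ for which Assumption 1 holds and the first $p$ coordinates of $\theta_*$ equal $u$.*

Part (b) is in the spirit of representation results for parametric programs (Baes, Diehl and Necoara 2008, Jin et al. 2023). Here the objective is fixed, analytic and perfectly conditioned.

This has a direct consequence for OTP. The Kolmogorov $n$-width in $L_2$ of a Lipschitz ball on $\mathcal X$ has order $n^{-1/d}$ (Pinkus 1985). Hence a smoother $\sum_{i\le n}w(x_i,x)\bar\theta(x_i)$ with weights fixed in advance has worst-case integrated squared error $\gtrsim n^{-2/d}$, for every $m$ and even with exact solutions.

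### 2.2. The Algorithmic Framework

We therefore smooth gradients, using basis functions built from the current decision rule. Let $\mathcal K$ be the set of $(2/\mu)$-Lipschitz maps from $\mathcal X$ to $\Theta$. It is closed and convex in $L_2$ and contains $\theta_*$. Let $\Pi$ denote projection in $L_2$.

> **Algorithm 1.**
>
> *Offline stage.* Choose $\theta_0\in\mathcal K$. For $k=0,\dots,K-1$:
>
> - Predict the function $G_k(x)=g(\theta_k(x),x)$ from new simulation runs, obtaining $\hat G_k$.
> - Set $\theta_{k+1}=\Pi_{\mathcal K}(\theta_k-\hat G_k/4)$.
>
> *Online stage.* On observing $x$, report $\theta_K(x)$.

The prediction step uses the sampling density of Cohen and Migliorati (2017) and the residual correction of Krieg (2019). Projections onto a space of scalar functions act coordinatewise.

**Lemma 1.** *Let $V\subset L_2(\mathcal X)$ have dimension $N$, and let $h,h_0\in L_2(\mathcal X;\mathbb R^q)$ with $h_0$ known. Suppose $h$ can be observed at any chosen point, without conditional bias and with conditional variance at most $s^2$. Then $n$ observations give an estimator with*
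$$\mathbb E\|\hat h-h\|_2^2\le\|h-\Pi_Vh\|_2^2+\frac Nn\left(\|h-h_0\|_2^2+s^2\right).$$

### 2.3. The Optimality Gap

For a rule $\hat\theta:\mathcal X\to\Theta$, define
$$\Delta(\hat\theta)=\int_{\mathcal X}\left[f(\hat\theta(x);x)-f(\theta_*(x);x)\right]dx.$$
Strong convexity gives $\Delta(\hat\theta)\ge\frac\mu2\|\hat\theta-\theta_*\|_2^2$. No reverse inequality holds when constraints bind, so we control the gap directly, by a standard inexact-gradient argument (cf. Schmidt, Le Roux and Bach 2011).

**Proposition 2.** *In Algorithm 1, $\Delta(\theta_{k+1})\le(1-\mu/8)\Delta(\theta_k)+\|\hat G_k-G_k\|_2^2$.*

A general algorithm knows $\Theta,m,\mu,\sigma$, chooses at most $\Gamma$ runs adaptively and possibly at random, and returns a rule $\hat\theta:\mathcal X\to\Theta$. This includes rules that minimize a surrogate online. We distinguish two models, corresponding to the unrelaxable and relaxable constraints of Le Digabel and Wild (2024):

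- In *feasible simulation*, runs must lie in $\Theta\times\mathcal X$.
- In *relaxed simulation*, runs may lie anywhere in $\mathbb B\times\mathcal X$.

Let $\Gamma_{\rm F}(\varepsilon)$ and $\Gamma_{\rm R}(\varepsilon)$ be the smallest budgets in these models that guarantee $\mathbb E\Delta(\hat\theta)\le\varepsilon^2$ for all problems satisfying Assumptions 1 and 2.

## 3. The Impact of Binding Constraints

By Proposition 1(b), different blocks of $\theta_*$ can oscillate at different scales. A block with about $q$ coordinates can encode the position of $x$ among about $q$ subcells of a larger cell. A smooth objective can multiply $m$ such blocks, which creates many unknown coefficients. The next result quantifies the effect. Put $q_0=4(m+2d+1)$.

**Proposition 3.** *Let $q\ge q_0$, and let $1\ge s_0\ge\dots\ge s_m>0$ satisfy $s_{i-1}/s_i\le q^{1/d}$. Set $\eta=s_1\cdots s_m$ for feasible simulation and $\eta=s_0^m$ for relaxed simulation. There is a region $\Theta$ on which every algorithm with*
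$$\Gamma\le c\,s_m^{-d}(1+\sigma^2/\eta^2)$$
*has $\mathbb E\Delta(\hat\theta)\ge c(s_1\cdots s_m)^2$ for some objective satisfying Assumption 1. Here $c=c(d,m)>0$, and the noise is independent $N(0,\sigma^2I/q)$.*

The proof is in Appendix B. To optimize the scales, define for $0<\varepsilon\le1$
$$N_q(\varepsilon)=\min_{1\le j\le m}q^{(j-1)/2}\varepsilon^{-d/j},\qquad M_q(\varepsilon)=\max_{\varepsilon^{1/m}\le\tau\le1}\tau^{-2m-d}N_q(\varepsilon/\tau^m).$$
For $N=N_q(\varepsilon)\ge1$, inverting the first definition gives
$$\varepsilon=\min_{1\le j\le m}\left(q^{(j-1)/2}/N\right)^{j/d}=\prod_{i=1}^m\min\left\{1,(q^{i-1}/N)^{1/d}\right\}.\tag{2}$$
Moreover, for $t\ge1$,
$$t^{d/m}N_q(\varepsilon)\le N_q(\varepsilon/t)\le t^dN_q(\varepsilon),\qquad M_q(\varepsilon/t)\le t^{2+2d}M_q(\varepsilon).\tag{3}$$
The first pair holds term by term. For the last inequality, the additional range $\varepsilon/t\le\tau^m\le\varepsilon$ contributes at most $(t/\varepsilon)^{2+d/m}t^d$, while $M_q(\varepsilon)\ge\varepsilon^{-2-d/m}$.

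## 4. Optimal Budget and Convergence Rate

For each simulation model, we first bound the cost of the prediction step and then derive the optimal budget. Throughout this section, $q\ge q_0$, $\sigma\ge0$, and $\varepsilon$ is below a small constant depending on $d$ and $m$. The restriction on $q$ is used only in the lower bounds.

### 4.1. Feasible Simulation

A derivative of order $i$ has about $q^i$ vector coefficients, so higher derivatives should be kept on coarser grids. Abel–Goncharov interpolation, which takes successive derivatives at different points, permits this (see Cavaretta, Micchelli and Sharma 1980 for multivariate versions). For second derivatives, the same economy underlies the lazy Hessians of Doikov, Chayti and Jaggi (2023).

**Lemma 2.** *For $\theta\in\mathcal K$ and $0<\delta\le1$, there is a space $V$ of scalar functions, constructed without knowledge of $f$, such that $\dim V\lesssim N_q(\delta)$ and $G(x)=g(\theta(x),x)$ satisfies $\|G-\Pi_VG\|_2\le\delta$.*

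*Proof.* By (3), it suffices to obtain an error $\lesssim\delta$. Let $N=N_q(\delta)$, and let $j\le m$ be largest with $q^{j-1}\le N$. For $1\le i\le j$, round $(q^{i-1}/N)^{1/d}$ down to a power $t_i$ of $1/2$. Then $t_1\le\dots\le t_j\le1$, and $t_1\cdots t_j\le\delta$ by (2).

Put $z(x)=(\theta(x),x)$. Given $x$, let $Q_i$ be the dyadic cube of side $t_i$ containing it, and let $z_i$ be the value of $z$ at the center of $Q_i$. With independent uniform variables $\xi_i$ on $[0,1]$, define
$$y_0=z(x),\qquad v_i=y_{i-1}-z_i,\qquad y_i=z_i+\xi_iv_i.$$
The cubes are nested, so $y_{i-1}$ and $z_i$ lie in the convex hull of $z(Q_i)$. Hence $\|v_i\|\lesssim t_i$.

The fundamental theorem of calculus gives
$$D^{i-1}g(y_{i-1})=D^{i-1}g(z_i)+\mathbb E_{\xi_i}D^ig(y_i)[v_i].$$
Applying this for $i=1,\dots,j$ yields
$$G(x)=\sum_{i=1}^jD^{i-1}g(z_i)[Z_{i-1}(x)]+\mathbb E\,D^jg(y_j)[v_1,\dots,v_j],$$
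where $Z_0=1$ and $Z_i(x)=\mathbb E[v_1\otimes\dots\otimes v_i]$. The remainder is $\lesssim t_1\cdots t_j\le\delta$.

The tensors $Z_i$ depend only on $\theta$. Let $V$ be spanned by the entries of $Z_{i-1}$ multiplied by indicators of dyadic cubes of side $t_i$, for $i\le j$. Since $z_i$ is constant on each such cube, every coordinate of the sum belongs to $V$. Finally,
$$\dim V\le\sum_{i\le j}(q+d)^{i-1}t_i^{-d}\lesssim N.\qquad\square$$

**Theorem 1 (Feasible simulation).**
$$\Gamma_{\rm F}(\varepsilon)\asymp\left(1+\frac{\sigma^2}{\varepsilon^2}\right)\min_{1\le j\le m}q^{(j-1)/2}\varepsilon^{-d/j}.$$

*Proof. Upper bound.* Let $\varepsilon_k^2=(1-\mu/64)^k$. At iteration $k$, take $V_k$ from Lemma 2 with $\theta=\theta_k$ and $\delta=\varepsilon_k$. Apply Lemma 1 with $h_0=\hat G_{k-1}$, where $\hat G_{-1}=0$, and
$$n_k=\left\lceil\dim V_k\left(2^{15}\mu^{-3}+\sigma^2/\varepsilon_k^2\right)\right\rceil.$$
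Write $\Delta_k=\Delta(\theta_k)$, $e_k=\|\hat G_k-G_k\|_2$ and $G_*(x)=g(\theta_*(x),x)$. Define
$$U_k=\Delta_k+\frac{\mu^2}{256}\|\hat G_{k-1}-G_*\|_2^2.$$
Since $\|G_k-G_*\|_2^2\le4\|\theta_k-\theta_*\|_2^2\le8\Delta_k/\mu$, we have
$$\|\hat G_k-G_*\|_2^2\le2e_k^2+16\Delta_k/\mu,\qquad\|G_k-\hat G_{k-1}\|_2^2\le512U_k/\mu^2.$$
The first inequality and Proposition 2 give $U_{k+1}\le(1-\mu/16)U_k+2e_k^2$. The second and Lemma 1 bound the conditional mean of $e_k^2$ by $2\varepsilon_k^2+\mu U_k/64$. Therefore
$$\mathbb EU_{k+1}\le(1-\mu/32)\mathbb EU_k+4\varepsilon_k^2.$$
As $U_0\le5$, induction gives $\mathbb EU_k\le256\varepsilon_k^2/\mu$. Stop when this bound first falls below $\varepsilon^2$. By (3), $N_q(\varepsilon_k)$ grows geometrically, so $\sum_kn_k\lesssim N_q(\varepsilon)(1+\sigma^2/\varepsilon^2)$.

*Lower bound.* Put $\varepsilon'=C\varepsilon$, $N=N_q(\varepsilon')$ and
$$s_{m-i}=\min\{1,(q^i/N)^{1/d}\},\qquad0\le i\le m.\tag{4}$$
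Then $s_m^{-d}=N$, and $s_1\cdots s_m=\varepsilon'$ by (2). For a sufficiently large constant $C$, Proposition 3 and (3) give the claim. $\square$

We make two remarks on Theorem 1. First, for fixed $q$ and $\sigma>0$, the optimal gap decreases as $\Gamma^{-2m/(2m+d)}$. This is the rate of Stone (1982) for an $m$-smooth regression function, although $\theta_*$ need not be differentiable.

Second, smoothness becomes useful one derivative at a time. For $j<m$, the $j$th term attains the minimum when
$$q^{j(j-1)/2}\le\varepsilon^{-d}\le q^{j(j+1)/2}.\tag{5}$$
In particular, when $q\ge\varepsilon^{-d}$, no algorithm benefits in the worst case from more than two derivatives of $f$.

### 4.2. Relaxed Simulation

Outside $\Theta$, derivatives of $g$ can be measured over longer distances, which reduces their variance. The following lemma, proved in Appendix C, chooses a separate distance for each term of a multiscale expansion.

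**Lemma 3.** *For $\theta\in\mathcal K$, relaxed simulation gives an estimator of $G(x)=g(\theta(x),x)$ with $\mathbb E\|\hat G-G\|_2^2\le\varepsilon^2$. It uses $\lesssim(N_q(\varepsilon)+\sigma^2M_q(\varepsilon))\log^C(1/\varepsilon)$ runs, where $C=C(d,m)$.*

**Theorem 2 (Relaxed simulation).** *For some $C=C(d,m)$,*
$$N_q(\varepsilon)+\sigma^2M_q(\varepsilon)\lesssim\Gamma_{\rm R}(\varepsilon)\lesssim\left(N_q(\varepsilon)+\sigma^2M_q(\varepsilon)\right)\log^C(1/\varepsilon).$$
*If $\varepsilon^{-d}\ge q^{m(m-1)/2}$, then*
$$M_q(\varepsilon)=q^\gamma\varepsilon^{-2-d/m},\qquad\gamma=\sum_{j\ge1}\left(1-\frac jm-\frac{2j}d\right)_+.$$
*The exponent $\gamma$ vanishes if and only if $(m-1)(d-2)\le2$. In that case $M_q(\varepsilon)=\varepsilon^{-2-d/m}$ for all $q$ and $\varepsilon$.*

*Proof.* For the upper bound, use Lemma 3 to ensure $\mathbb E\|\hat G_k-G_k\|_2^2\le\mu\varepsilon^2/16$ at every iteration. By Proposition 2, $O(\mu^{-1}\log(1/\varepsilon))$ iterations suffice.

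For the lower bound, take $\varepsilon'$ as before and fix $\tau\in[(\varepsilon')^{1/m},1]$. Use (4) with $N=N_q(\varepsilon'/\tau^m)$, and multiply all scales by $\tau$. Then $s_1\cdots s_m=\varepsilon'$ and $s_0\le\tau$, so Proposition 3 gives
$$\Gamma_{\rm R}(\varepsilon)\gtrsim\tau^{-d}N_q(\varepsilon'/\tau^m)(1+\sigma^2\tau^{-2m}).$$
Take $\tau=1$ and the maximizer in $M_q(\varepsilon')$, and apply (3).

To evaluate $M_q$, substitute $y=\tau^m/\varepsilon$:
$$M_q(\varepsilon)=\varepsilon^{-2-d/m}\max_{1\le y\le1/\varepsilon}y^{-2-d/m}N_q(1/y).$$
The maximand equals 1 at $y=1$. As $y^d$ crosses the $j$th interval in (5), the maximand is proportional to a power of $y$ and changes by the factor $q^{1-j/m-2j/d}$. After the last interval it decreases. These factors decrease with $j$, and the first is at most 1 exactly when $(m-1)(d-2)\le2$. $\square$

With exact gradients, Theorems 1 and 2 and the inequality $\Gamma_{\rm R}\le\Gamma_{\rm F}$ give $\Gamma_{\rm R}\asymp\Gamma_{\rm F}\asymp N_q$. Thus the worst-case benefit of infeasible experiments comes entirely from reducing noise.

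### 4.3. Box Constraints

The regions in Proposition 1(b) are complicated. The next result, proved in Appendix D, shows that upper and lower limits on individual decisions are nearly as hard.

**Theorem 3 (Boxes).** *There are $c,C>0$, depending only on $d$ and $m$, with the following property. Let $\mathcal L=\log(1/\varepsilon)$, $q\ge C\mathcal L$ and $\mu\le c\mathcal L^{-2}$. When $\Theta$ is restricted to products of intervals,*
$$\Gamma_{\rm F}(\varepsilon)\ge\mathcal L^{-C}(1+\sigma^2/\varepsilon^2)N_q(\varepsilon),\qquad\Gamma_{\rm R}(\varepsilon)\ge\mathcal L^{-C}\left(N_q(\varepsilon)+\sigma^2M_q(\varepsilon)\right).$$

Our upper bounds are polynomial in $1/\mu$, so these bounds are tight up to logarithms at $\mu=c\mathcal L^{-2}$.

### 4.4. Discussions

**Comparison with interior solutions.** For interior optima, implicit differentiation bounds the first $m$ derivatives of $\theta_*$ independently of $q$. For $\sigma\ge1$, OTP can then interpolate $O(\varepsilon^{-d/m})$ solutions, each computed with $O(\sigma^2\varepsilon^{-2})$ runs. Table 1 compares this benchmark with our results.

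*Table 1. Budgets for $\sigma\ge1$. The last row omits logarithms.*

| Setting | $\varepsilon^{-d}\ge q^{m(m-1)/2}$ | $\varepsilon^{-d}\le q$ |
|---|---|---|
| Interior optima, OTP | $\sigma^2\varepsilon^{-2-d/m}$ | $\sigma^2\varepsilon^{-2-d/m}$ |
| Binding constraints, feasible simulation | $\sigma^2q^{(m-1)/2}\varepsilon^{-2-d/m}$ | $\sigma^2\varepsilon^{-2-d}$ |
| Binding constraints, relaxed simulation | $\sigma^2q^\gamma\varepsilon^{-2-d/m}$ | $\sigma^2\varepsilon^{-\max\{d,\,2+d/m\}}$ |

For example, take $\sigma^2=q$, $m=4$ and $d=10$. At high accuracy, the three budgets grow as $q$, $q^{2.5}$ and $q^{1.65}$. For $d=2$, the last becomes $q$.

**Position between OTP and PTO.** A Taylor surrogate of $g$ on a single grid uses about $q^{m-1}\varepsilon^{-d/m}$ basis functions, while interior OTP uses $\varepsilon^{-d/m}$. At high accuracy, the optimal number under binding constraints is their geometric mean.

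**Scope.** The results count simulation runs, and we do not bound the arithmetic cost of projecting onto $\mathcal K$. The upper bounds concern the gap averaged over covariates, whereas Lin, Luo and Hong (2025) bound it at a fixed covariate. The lower bounds use independent noise, and their feasible regions depend on $\varepsilon$ and are narrow in some directions. A particular fixed region may be easier.

## 5. Conclusion

Binding constraints can destroy the smoothness of the optimal-solution function, but the smooth convergence rate remains attainable. In the worst case, each additional derivative costs a factor $\sqrt q$ in the budget. Simulating infeasible decisions lowers this cost for noisy problems, and removes it up to logarithms when there are at most two covariates. The optimal budgets for the pointwise gap, and for boxes at a fixed condition number, remain open.

## Appendix A. The Optimal-Solution Function and the Optimality Gap

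### A.1. Proof of Proposition 1

(a) Add the first-order optimality inequalities at $x$ and $y$. Strong convexity and the bound on $Dg$ give
$$\mu\|\theta_*(x)-\theta_*(y)\|^2\le2\|x-y\|\,\|\theta_*(x)-\theta_*(y)\|.$$

(b) Define
$$\psi=\left(u,\sqrt{2a^2-\|u\|^2}\right),\qquad\omega(x)=2a(\cos x_l,\sin x_l)_{l\le d}.$$
Both maps have constant norm, and
$$\|\psi(x)-\psi(y)\|\le\sqrt2a\|x-y\|\le\|\omega(x)-\omega(y)\|.$$
Let $\Theta$ be the convex hull of $\{(\psi(y),\omega(y)):y\in\mathcal X\}$, and let
$$f_0(\theta;x)=\tfrac12\|\theta\|^2-\langle\theta,(0,2\omega(x))\rangle.$$
For small $a$, $\Theta$ lies in the ball of radius $1/2$, and the derivatives of $f_0$ of orders $1,\dots,m+1$ are bounded by $3/2$.

The gradient at $(\psi(x),\omega(x))$ is $(\psi(x),-\omega(x))$. By constancy of the norms, its inner product with $(\psi(y)-\psi(x),\omega(y)-\omega(x))$ equals
$$-\tfrac12\|\psi(y)-\psi(x)\|^2+\tfrac12\|\omega(y)-\omega(x)\|^2\ge0.$$
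Hence $\theta_*(x)=(\psi(x),\omega(x))$. $\square$

### A.2. Proof of Lemma 1

Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $V$. Draw $X_i$ independently with density $w=N^{-1}\sum_l\phi_l^2$, observe $Y_i$, and set
$$\hat h=\Pi_Vh_0+\frac1n\sum_{i=1}^n\frac{Y_i-h_0(X_i)}{w(X_i)}\sum_l\phi_l(X_i)\phi_l.$$
Each of the $n$ summands has conditional mean $\Pi_V(h-h_0)$. Its squared $L_2$ norm is $N\|Y_i-h_0(X_i)\|^2/w(X_i)$, whose mean is at most $N(\|h-h_0\|_2^2+s^2)$. The centered summands are martingale differences, and they are orthogonal to $h-\Pi_Vh$. $\square$

### A.3. Proof of Proposition 2

Let $e=\|\hat G_k-G_k\|_2$, $R=\|\theta_*-\theta_k\|_2$ and $v=\theta_{k+1}-\theta_k$. Smoothness and Young's inequality give
$$\Delta(\theta_{k+1})-\Delta(\theta_k)\le\langle G_k,v\rangle+\|v\|_2^2\le\langle\hat G_k,v\rangle+2\|v\|_2^2+e^2/4.$$
The step $v$ minimizes the last expression over $\mathcal K-\theta_k$. Substitute $t(\theta_*-\theta_k)$ with $t=\mu/8$. By strong convexity, the expression is at most
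$$-t\Delta(\theta_k)-t\mu R^2/2+teR+2t^2R^2+e^2/4.$$
Now use $2t^2=t\mu/4$ and $teR\le t\mu R^2/4+e^2/8$. $\square$

## Appendix B. The Lower Bound

In this appendix and Appendix D, $c$ and $C$ depend only on $d$ and $m$.

### B.1. Oscillating Blocks

Let $B_0,\dots,B_m\ge4$ be powers of two. Put $r_i=(B_0\cdots B_i)^{-1}$ and $\rho=r_1\cdots r_m$. For $i\ge1$, let $I_i=\{1,\dots,B_i/4\}^d$ and $p_i=|I_i|$. With $W(t)=1-4\operatorname{dist}(t,\mathbb Z)$ and a small constant $\alpha=\alpha(d,m)\le1$, define
$$u_i(x)=\alpha r_ip_i^{-1/2}\left(W(\langle\ell,x\rangle/r_{i-1})\right)_{\ell\in I_i}.$$
Then $\|u_i\|\le\alpha r_i$, and $u_i$ is $\alpha\sqrt d$-Lipschitz.

Let $\|\cdot\|_Q$ denote the root mean square over a cube $Q$, and $\|\cdot\|_F$ the Frobenius norm. The next proof compares triangle waves with cosines, as in Daubechies et al. (2022).

**Lemma 4.** *For every cube $Q\subset\mathcal X$ of side $r_0$ and every $A\in\mathbb R^{p_1\times\dots\times p_m\times p}$,*
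$$\|A[u_1,\dots,u_m,\cdot]\|_Q^2\ge(\alpha^2/6)^m\rho^2\|A\|_F^2/(p_1\cdots p_m).$$

*Proof.* We have $W(t)=8\pi^{-2}\sum_{k\text{ odd}}k^{-2}\cos2\pi kt$. Fix $y$, and let $\xi$ be uniform on $\{0,\dots,B_i-1\}^d/B_i$.

For each odd $k$, the variables $\cos(2\pi k\langle\ell,y+\xi\rangle)$, $\ell\in I_i$, are orthogonal with second moment $1/2$. Indeed, modulo $B_i$, the number $k$ is invertible, $\ell+\ell'$ is nonzero, and $\ell-\ell'$ is zero only when $\ell=\ell'$.

The first Fourier coefficient of $W$ exceeds the sum of the others by $16/\pi^2-1$, and $(16/\pi^2-1)^2/2>1/6$. The triangle inequality therefore gives, for any vectors $F_\ell$,
$$\mathbb E\Big\|\sum_\ell W(\langle\ell,y+\xi\rangle)F_\ell\Big\|^2\ge\frac16\sum_\ell\|F_\ell\|^2.$$
If the $F_\ell$ are $\mathbb Z^d$-periodic functions, then $F_\ell(B_iy)$ is unchanged by the shift $\xi$. Integrating over a period gives
$$\int\Big\|\sum_\ell W(\langle\ell,y\rangle)F_\ell(B_iy)\Big\|^2dy\ge\frac16\sum_\ell\int\|F_\ell(y)\|^2dy.$$
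Apply this for $i=1,\dots,m$ in turn, starting with $y=x/r_0$. $\square$

### B.2. The Hard Family

A *base problem of modulus* $\mu_0\le1$ consists of a compact convex set $\Theta_0\subset\mathbb R^{q'}$ and an objective $f_0(\vartheta;x)$ with the following properties:

- $\Theta_0$ lies in the ball of radius $1/2$.
- On the unit ball, $f_0$ is $\mu_0$-strongly convex in $\vartheta$, and its joint derivatives of orders $1,\dots,m+1$ are bounded by $3/2$.
- There are disjoint coordinate blocks $\vartheta_i\in\mathbb R^{p_i}$ with $\|\vartheta_i\|\le r_i$ on $\Theta_0$, and the optimal solution has $\vartheta_i=u_i(x)$.

**Lemma 5.** *Suppose a base problem exists with $q'\le q/2$. Let $\eta=\rho$ for feasible simulation and $\eta=r_0^m$ for relaxed simulation. On the product of $\Theta_0$ and a suitable cube, every algorithm with $\Gamma\le cr_m^{-d}(1+\sigma^2/\eta^2)$ has expected gap at least $c\mu_0^3\rho^2$ for some objective satisfying Assumption 1 with $\mu=\mu_0/2$.*

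*Proof.* We use a truncated Gaussian prior, a technique used for randomized approximation by Heinrich (1992).

*Step 1: The objectives.* Put $p=q-q'\ge q/2$, write $\theta=(\vartheta,v)$, and let
$$\Theta=\Theta_0\times[-\rho/\sqrt p,\rho/\sqrt p]^p.$$
Let "clip" denote projection onto the second factor.

Partition $\mathcal X$ into $K=(2r_0)^{-d}$ cells of side $2r_0$. In each cell take the concentric cube $Q$ of side $r_0$. Let $\chi_Q$ be a rescaled fixed smooth bump, equal to 1 on $Q$ and supported inside the cell. Fix a smooth $\zeta$ equal to 1 on $[0,m+1]$ and to 0 on $[m+2,\infty)$.

For tensors $A_Q\in\mathbb R^{p_1\times\dots\times p_m\times p}$ and $w=(\vartheta_1,\dots,\vartheta_m,v)$, set
$$f=f_0+\tfrac12\|v\|^2-h,\qquad h=\frac\beta{\sqrt p}\,\zeta\!\left(\frac{\|w\|^2}{r_0^2}\right)\sum_Q\chi_Q(x)A_Q[\vartheta_1,\dots,\vartheta_m,v].$$
Here $\beta=c\mu_0$ with $c$ sufficiently small. On the cell of $Q$, rescaling $(w,x)$ by $r_0$ gives
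$$\|D^kh\|\le C\beta r_0^{m+1-k}\|A_Q\|/\sqrt p,\qquad1\le k\le m+1.\tag{6}$$
The cutoff $\zeta$ equals 1 near $\Theta$. On $\Theta$ we have $\|\vartheta_i\|\le r_i$ and $\|v\|\le\rho\le r_i$, so there
$$\|\nabla_\theta h\|\le C\beta\rho\|A_Q\|/\sqrt p.\tag{7}$$

*Step 2: The prior.* Let $A$ have independent standard normal entries. For $t_i\in[-1,1]$ we have $1-\prod t_i\le\sum(1-t_i)$. Hence, on unit vectors, the process $A[e_1,\dots,e_{m+1}]$ has mean-square increments no larger than those of $\sum_i\langle Z_i,e_i\rangle$, where the $Z_i$ are independent standard normal vectors. The Sudakov–Fernique inequality orders the expected suprema in the same way, so $\mathbb E\|A\|\le(m+1)\sqrt p$. A 1-Lipschitz function of a standard normal vector has variance at most 1. Thus
$$\mathbb E\|A\|^2\le(m+2)^2p.\tag{8}$$

Put $b_A(x)=\beta p^{-1/2}A[u_1(x),\dots,u_m(x),\cdot]$. Its coordinates are centered normal with variance at most $\beta^2\rho^2/p$. Clipping a number $b$ at $\pm t$ changes it by at most $b^2/t$, so
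$$\mathbb E\|b_A-\operatorname{clip}b_A\|_Q^2\le3\beta^4\rho^2.$$
By Markov's inequality, the event
$$\|A\|\le2(m+2)\sqrt p,\qquad\|b_A-\operatorname{clip}b_A\|_Q\le4\beta^2\rho\tag{9}$$
has probability at least $1/2$. Draw the $A_Q$ independently from the Gaussian law conditioned on (9). By (6) and the choice of $\beta$, every resulting objective satisfies Assumption 1 with $\mu=\mu_0/2$.

*Step 3: Reduction to estimating the tensors.* Let $x\in Q$. By the optimality inequalities and (7), $\vartheta_*(x)$ is within $C\beta\rho/\mu_0$ of the base solution. Minimizing over $v$ gives
$$v_*(x)=\operatorname{clip}\left(\beta p^{-1/2}A_Q[\vartheta_{*1}(x),\dots,\vartheta_{*m}(x),\cdot]\right).$$
Multilinearity and (9) now yield $\|v_*-b_{A_Q}\|_Q\le C\beta^2\rho/\mu_0$.

Let $\hat v$ be the $v$-block of the returned rule. Define $\hat A_Q$ so that $b_{\hat A_Q}$ is the $L_2(Q)$ projection of $\hat v$ onto the linear space of all $b_A$. Put $P=p\,p_1\cdots p_m$, and call $Q$ *missed* if $\|\hat A_Q-A_Q\|_F^2>P/1000$. For a missed cube, Lemma 4 gives
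$$\|\hat v-v_*\|_Q\ge c_1\beta\rho-C\beta^2\rho/\mu_0\ge c_1\beta\rho/2,\tag{10}$$
where $c_1=c_1(d,m)>0$ and $\beta/\mu_0$ is sufficiently small.

*Step 4: Many cubes are missed.* Fix $Q$. Condition on the other tensors and on the algorithm's randomness, and temporarily give $A_Q$ its unconditioned Gaussian law. If necessary, extend the algorithm arbitrarily to all histories.

Only the $n_Q$ runs in the cell of $Q$ depend on $A_Q$. Apart from a known vector, each returns $H_t\operatorname{vec}(A_Q)$ plus $N(0,\sigma^2I/q)$ noise, where the $q\times P$ matrix $H_t$ is determined by the past. By (6)–(8),
$$\|H_t\|_F^2=\mathbb E_A\|H_t\operatorname{vec}(A)\|^2\le C\eta^2.$$
For $\sigma>0$, the posterior is Gaussian with covariance $(I+q\sigma^{-2}\sum_tH_t^\top H_t)^{-1}$. For $\sigma=0$, its covariance is the projection onto the common kernel of the $H_t$. By the rank and trace of $\sum_tH_t^\top H_t$, at most $qn_Q\min\{1,C\eta^2/\sigma^2\}$ eigenvalues of the covariance are below $1/2$.

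Consequently, if
$$n_Q\le n_0:=c(P/q)(1+\sigma^2/\eta^2),$$
then $k\ge P/2$ eigenvalues are at least $1/2$. By Anderson's inequality, a ball of given radius has the greatest Gaussian probability when centered at the mean. Using $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$, the posterior probability that $Q$ is not missed is at most
$$\Pr(\chi_k^2\le k/250)\le(e/250)^{k/2}<1/8.$$

Conditioning the prior on (9) at most doubles probabilities. Under the actual prior, therefore,
$$\Pr(Q\text{ is not missed and }n_Q\le n_0)\le1/4.$$
If $\Gamma\le Kn_0/4$, at most $K/4$ cells have $n_Q>n_0$. The expected number of missed cubes is then at least $K/2$. Each has volume $2^{-d}/K$, so (10) and strong convexity give $\mathbb E\Delta\ge c\mu_0\beta^2\rho^2$.

Finally, $Kn_0\ge cr_m^{-d}(1+\sigma^2/\eta^2)$, because $p\ge q/2$ and $p_i=(B_i/4)^d$. $\square$

### B.3. Proof of Proposition 3

Choose a power of two $B_0\in[4/s_0,8/s_0)$. For $i\ge1$, let $B_i/4$ be the largest power of two not exceeding $\max\{1,(4m)^{-1/d}s_{i-1}/s_i\}$. Then $cs_i\le r_i\le Cs_i$ and $\sum_ip_i\le q/4$.

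For $\alpha\le a/\sqrt{md}$, apply the construction in A.1 to $u=(u_1,\dots,u_m)$. The bounds $\|\vartheta_i\|\le r_i$ pass to the convex hull. We obtain a base problem of modulus 1 and dimension $\sum_ip_i+2d+1\le q/2$. Lemma 5 completes the proof. $\square$

## Appendix C. Proof of Lemma 3

Let $J$ be a positive integer and $z(x)=(\theta(x),x)$. Let $z_k(x)$ be the value of $z$ at the center of the dyadic cube of side $2^{-k}$ containing $x$. Put $\delta_k=z_{k+1}-z_k$, so that $\|\delta_k\|\lesssim2^{-k}$.

*Step 1: Expansion.* A *term* of order $i<m$ is a function
$$D^ig(z_k)[\delta_{k_1},\dots,\delta_{k_i}]$$
such that $k\le k_l<J$ for every $l$, and
$$(m-i)k+k_1+\dots+k_i\ge J.\tag{11}$$
Call it *balanced* if the left side of (11) is less than $J+m$.

Start with the term $g(z_J)$, which is within $O(2^{-J})$ of $G$, and process terms as follows. If $\sum_lk_l\ge J$, discard the term, at an error $O(2^{-J})$. Otherwise, let $k'\le k$ be the least integer that can replace $k$ in (11). Expand $D^ig(z_k)$ about $z_{k'}$ to degree $m-i-1$. By (11), the remainder contributes $O(2^{-J})$.

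The constant term of this expansion is balanced, and we keep it. In the other terms, substitute $z_k-z_{k'}=\sum_{k'\le r<k}\delta_r$. This produces at most $J^l$ terms of order $i+l$ for each $l\ge1$. They satisfy (11), because every new index is at least $k'$. Process them in turn.

Orders increase and remain below $m$, so only $O(J^{m-1})$ terms arise. Thus, within a uniform error $O(J^{m-1}2^{-J})$, $G$ is a sum of $O(J^{m-1})$ balanced terms with known coefficients in $[0,1]$.

*Step 2: The dimension of a balanced term.* Put $\tau=2^{-k}$. List $2^{-k_1},\dots,2^{-k_i}$ and $m-i$ copies of $\tau$ in increasing order as $t_1,\dots,t_m$. With $\bar\varepsilon=2^{-J-m}$, we have
$$\bar\varepsilon\le t_1\cdots t_m\le2^{-J},\qquad t_l\le\tau.$$
In particular, $\tau^m\ge\bar\varepsilon$.

On a dyadic cube of side $t_l/2$, the point $z_k$ and all but at most $l-1$ increments are constant. There the term is a linear function of the tensor product of the remaining increments. Choosing the best $l$, its coordinates lie in a known space $V$ with
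$$\dim V\lesssim\min_lq^{l-1}t_l^{-d}.$$
Bound this minimum by the geometric mean of its first $j$ entries, and use $t_1\cdots t_j\ge\bar\varepsilon\tau^{j-m}$. Minimizing over $j$ gives
$$\dim V\lesssim\tau^{-d}N_q(\bar\varepsilon/\tau^m).\tag{12}$$

*Step 3: Observing a balanced term.* The convex set $\mathbb B\times\mathcal X$ contains the ball of radius $1/2$ about its center $z_c$. Given $x$, let $e_l=\delta_{k_l}/\|\delta_{k_l}\|$, with $e_l=0$ if the increment vanishes. All points
$$z_k+\tau\Big(\lambda_0(z_c-z_k)+\sum_{l=1}^i\lambda_le_l\Big),\qquad0<\lambda_0\le1,\quad\sum_{l=1}^i|\lambda_l|\le\lambda_0/2,$$
can be simulated.

This set of $\lambda$ has nonempty interior. On polynomials of degree below $m$, the derivative $\partial_{\lambda_1}\cdots\partial_{\lambda_i}$ at 0 is therefore a fixed finite combination of evaluations in the set. For $i=0$, this functional is evaluation at 0.

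Apply this combination to simulation outputs. By Taylor's theorem, it estimates $\tau^iD^ig(z_k)[e_1,\dots,e_i]$ with bias $O(\tau^m)$ and variance $O(\sigma^2)$. Multiply by $\tau^{-i}\prod_l\|\delta_{k_l}\|\lesssim2^{-J}\tau^{-m}$. With $O(1)$ runs, we obtain an observation whose mean $h(x)$ is uniformly within $O(2^{-J})$ of the term, and whose variance is $O(\sigma^24^{-J}\tau^{-2m})$.

*Step 4: The budget.* Apply Lemma 1 to $h$ with $n=\lceil2\dim V(1+\sigma^2\tau^{-2m})\rceil$. This gives
$$\mathbb E\|\hat h-h\|_2^2\le\tfrac12\|h-h_0\|_2^2+O(4^{-J}).$$
Start from $h_0=0$ and repeat $2J$ times, each time using the previous estimate as $h_0$. Since $\|h\|_2\lesssim1$, the final mean squared error is $O(4^{-J})$. By (12) and (3), the cost per term is
$$\lesssim J\left(N_q(\bar\varepsilon)+\sigma^2M_q(\bar\varepsilon)\right).$$
The sum of these estimates approximates $G$ with root mean squared error $O(J^{m-1}2^{-J})$. Choose the least $J$ for which this bound is at most $\varepsilon$, and apply (3). $\square$

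## Appendix D. Proof of Theorem 3

We construct a base problem on a box. Triangle waves can be generated by repeated folding, as in Telgarsky (2016). The task is to realize $n$ folds by a quadratic program whose modulus is of order $n^{-2}$.

*Step 1: Folding.* Fix a coordinate $(i,\ell)$ of $u$, and put $t=\langle\ell,x\rangle/r_{i-1}$. Let $n$ be the least integer with $2^{n-1}\ge d/r_i$. Set
$$\kappa=4\alpha r_ip_i^{-1/2},\qquad\nu_k=\kappa2^{n-1-k},\qquad y_0=\kappa t,\qquad y_k=|y_{k-1}-\nu_k|.$$
Then $y_k\in[0,\nu_k]$ for $1\le k\le n$. For $k<n$, the number $\nu_k/\kappa$ is an integer, so $y_k/\kappa$ has the same distance from $\mathbb Z$ as $t$. The last fold gives $y_n=\kappa(1/2-\operatorname{dist}(t,\mathbb Z))$. Hence $y_n-\kappa/4=u_{i,\ell}(x)$.

*Step 2: A quadratic program.* Introduce decisions $z_k^\pm\in[0,\nu_k]$ and $o\in[-\kappa/4,\kappa/4]$. Write $S_k=z_k^++z_k^-$, $R_k=z_k^+-z_k^-$ and $S_0=y_0$. Define
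$$\Phi=\sum_{k=1}^n(R_k-S_{k-1}+\nu_k)^2+(o-S_n+\kappa/4)^2+\sum_{k=1}^n\frac{S_k^2-R_k^2}{3k+3}.$$
Since $S_k^2-R_k^2=4z_k^+z_k^-$, the function $\Phi$ is nonnegative on the box. It vanishes when $z_k^\pm$ are the positive and negative parts of $y_{k-1}-\nu_k$ and $o=u_{i,\ell}(x)$.

To check strong convexity, consider the part of $\Phi$ that is quadratic in the decisions, for which $S_0=0$. With $e_k=R_k-S_{k-1}$, the Cauchy–Schwarz inequality gives
$$\frac{R_k^2}{3k+3}\le\frac{e_k^2}2+\frac{S_{k-1}^2}{3k+1}.$$
The quadratic part is therefore at least
$$\frac12\sum_ke_k^2+(o-S_n)^2+\sum_k\frac{S_k^2}{(3k+3)(3k+4)}\ge\frac c{n^2}\Big(o^2+\sum_k(S_k^2+R_k^2)\Big).$$

*Step 3: The base problem.* Use separate variables for each $(i,\ell)$. Let $\Theta_0$ be the product of their intervals, and let $\vartheta_i$ collect the variables $o$ of block $i$. Then $\|\vartheta_i\|\le\alpha r_i$ on $\Theta_0$.

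We have $\nu_k\le C\alpha p_i^{-1/2}2^{-k}$ and $\|\nabla_xy_0\|\le\alpha\sqrt{d/p_i}$. Summed over all coordinates and folds, the squares of these quantities are at most $C\alpha^2$. For small $\alpha$, the box therefore lies in the ball of radius $1/2$.

Each decision appears in a bounded number of terms of $\sum\Phi$, with bounded coefficients. Together with the preceding bounds, this shows that the first two joint derivatives of $\sum\Phi$ are at most $C$ on the unit ball. Its higher derivatives vanish. Hence $f_0=c\sum\Phi$ defines a base problem of modulus $c/\log^2(1/r_m)$ and dimension at most $C\log(1/r_m)\sum_ip_i$.

*Step 4: The scales.* Choose the scales as in the proofs of Theorems 1 and 2, and round them as in B.3, using
$$\bar q=\lfloor q/(C_1\mathcal L)\rfloor\ \text{ in place of }q,\qquad\varepsilon'=C_2\mathcal L^3\varepsilon.$$
The hypotheses ensure $\bar q\ge q_0$ and $\varepsilon'\le1$. We have $r_m\ge\rho\ge c\varepsilon'$ and $\sum_ip_i\le\bar q/4$. For large $C_1$, the base problem thus has dimension at most $q/2$ and modulus $c\mathcal L^{-2}$.

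Lemma 5 now applies on a box. Its gap bound is $c\mathcal L^{-6}(\varepsilon')^2$, which exceeds $\varepsilon^2$ for large $C_2$. This proves both lower bounds with $(\bar q,\varepsilon')$ in place of $(q,\varepsilon)$. By the definitions of $N_q$ and $M_q$ and by (3), that replacement loses only a power of $\mathcal L$. $\square$
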